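# A Direct Proof of the Cycle Time Formula for the Robust Basic Cyclic Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Hamaz, Houssin and Cafieri showed that, when every circuit has positive height, the optimal cycle time of the Robust Basic Cyclic Scheduling Problem is the largest length-to-height ratio over all circuits and scenarios. Their proof uses Farkas' Lemma, a bilinear separation problem and flow decomposition. This note proves the full theorem in a few lines, with no auxiliary result, by writing down a schedule and checking one inequality. The construction is the classical longest path potential, so the proof simplifies the published one but not the textbook argument for potentials. The same inequality gives a linear program of polynomial size for the robust problem with an integer budget.

**Keywords** Cyclic scheduling · Budgeted uncertainty · Potentials · Circuit ratio

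## 1 Introduction

A cyclic schedule repeats a finite set of tasks forever, and its quality is measured by its period, called the *cycle time*. When the durations are uncertain, one may have to announce the cycle time first and choose the starting times once the durations are known. This note concerns the smallest cycle time that can safely be announced.

For known durations, the answer is the maximum circuit ratio of the precedence graph. This goes back at least to Reiter [1], and Hanen and Munier [2] give a survey. Hamaz, Houssin and Cafieri [3] treat uncertain durations by combining the two-stage approach of Ben-Tal et al. [4] with the uncertainty budget of Bertsimas and Sim [5]. They characterize the feasible cycle times [3, Theorem 2] and, for graphs whose circuits have positive height, the optimal one [3, Theorem 3]. To do so, they dualize the constraints by Farkas' Lemma, form a bilinear program over scenarios and circulations, and decompose the circulations into circuit flows.

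A second route to these theorems is to apply, in each scenario, the classical criterion of Gallai [6]: difference constraints are solvable exactly when no circuit contradicts them. A common proof of this criterion optimizes over all walks ending at a node, and deletes circuits repeatedly to show that the optimum exists. See Boyadzhiyska et al. [7, Theorem 1] or Gershuni [8, Theorem 5.1]. One can also optimize over paths from the start, as in Schrijver [9, Section 8.2].

In this note, I use the latter construction directly on the robust problem and verify it in full. Duality, the separation problem and flow decomposition all disappear. The proof needs no induction or limit, and it invokes neither the deterministic ratio formula nor Gallai's criterion. The gain has a limit, however. The proof is simpler than that of [3], the only proof of the robust theorem that I know in print, but its idea is classical. I have not found an argument simpler than the one a reader would obtain by adapting [9] scenario by scenario.

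Section 2 fixes the notation. Section 3 states the robust problem and contains the whole proof. Section 4, on which that proof does not depend, derives a compact linear program. Section 5 gives conclusions.

## 2 Basic Cyclic Scheduling Problem

An instance of the Basic Cyclic Scheduling Problem (BCSP) is a directed graph $G=(\mathcal T,E)$ with $n\ge 1$ nodes, the *tasks*, and $m$ arcs. Loops and parallel arcs are allowed. Task $i$ has a processing time $p_i$, and arc $e$ has a *height* $H_e\in\mathbb Z$, which may be negative.

In a periodic schedule with cycle time $\alpha$, occurrence $k$ of task $i$ starts at time $t_i+k\alpha$. An arc $e=(i,j)$ requires this occurrence to end by the time occurrence $k+H_e$ of task $j$ starts. The constraints are therefore

$$t_j-t_i+\alpha H_e\ \ge\ p_i\qquad \forall\, e=(i,j)\in E. \tag{1}$$

Each task carries a loop of height 1, which keeps its occurrences from overlapping.

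A *path* is a directed walk that repeats no node. A single node counts as a path. A *circuit* is a closed directed walk with at least one arc, whose arcs have distinct tails. The set $\mathcal C$ of circuits is finite, and it is nonempty because of the loops. Every function on arcs is extended to walks by summation, the empty sum being 0. In particular, $H(c)$ is the height of the circuit $c$.

## 3 Robust Basic Cyclic Scheduling Problem

### 3.1 Problem formulation

In the robust problem (R-BCSP), task $i$ has a nominal duration $\bar p_i\ge0$ and a deviation $\hat p_i\ge 0$. For an integer budget $0\le\Gamma\le n$, the scenarios and their processing times are

$$\Xi^\Gamma=\Big\{\xi\in\{0,1\}^{\mathcal T}\ :\ \sum_{i\in\mathcal T}\xi_i\le\Gamma\Big\},\qquad p_i(\xi)=\bar p_i+\xi_i\hat p_i .$$

A cycle time $\alpha$ is *feasible* if, for every $\xi\in\Xi^\Gamma$, system (1) with processing times $p(\xi)$ has a solution $t$. This solution may depend on $\xi$. The R-BCSP asks for the least feasible $\alpha$.

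Following [3], call

$$A^\xi_\alpha(e)=p_i(\xi)-\alpha H_e$$

the *amplitude* of the arc $e=(i,j)$. The constraints of scenario $\xi$ then read

$$t_i+A^\xi_\alpha(e)\ \le\ t_j\qquad\forall\, e=(i,j)\in E. \tag{2}$$

### 3.2 Characterization of the cycle time

The next two statements are Theorems 2 and 3 of [3]. The first needs no assumption on the heights of the circuits.

**Theorem 1** *A cycle time $\alpha\in\mathbb R$ is feasible if and only if $A^\xi_\alpha(c)\le0$ for all $c\in\mathcal C$ and $\xi\in\Xi^\Gamma$.*

*Proof* Fix a scenario $\xi$ and write $A=A^\xi_\alpha$.

($\Rightarrow$) Add the constraints (2) along a circuit $c$. The starting times cancel, leaving $A(c)\le 0$.

($\Leftarrow$) Define

$$t_j=\max\{A(P)\ :\ P\text{ is a path ending at }j\}, \tag{3}$$

a maximum over a finite nonempty set. Let $e=(i,j)$ be an arc, and let $P$ be a path attaining $t_i$. Append $e$ to $P$ and cut the resulting walk at its first visit to $j$, so that $Pe=QR$. Then $Q$ is a path ending at $j$. The rest $R$ is a circuit if $j$ lies on $P$, and has no arc otherwise. In both cases $A(R)\le0$, so

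$$t_i+A(e)=A(Q)+A(R)\le A(Q)\le t_j .$$

Thus $t$ satisfies (2). □

**Theorem 2** *Suppose that every circuit of $G$ has positive height. Then the R-BCSP has an optimal cycle time, equal to*

$$\alpha^*=\max_{c\in\mathcal C}\left\{\frac{\sum_{i\in c}\bar p_i}{H(c)}+\max_{\xi\in\Xi^\Gamma}\frac{\sum_{i\in c}\xi_i\hat p_i}{H(c)}\right\}. \tag{4}$$

*Proof* Since $H(c)>0$, the inequality $A^\xi_\alpha(c)\le0$ says that $\alpha\ge\sum_{i\in c}p_i(\xi)/H(c)$. By Theorem 1, $\alpha$ is feasible exactly when this holds for all $c$ and $\xi$, that is, when $\alpha\ge\alpha^*$. □

This completes the proof of the main result. Corollary 1 of [3] follows as well.

**Corollary 1** *Under the assumption of Theorem 2, let $K$ be the largest number of nodes of a circuit. Then all budgets $K\le\Gamma\le n$ give the same optimal cycle time.*

*Proof* For such a budget, the inner maximum in (4) is reached by letting all the tasks of $c$ deviate. □

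*Example 1* Take two tasks with $\bar p=(2,1)$, $\hat p=(3,2)$ and $\Gamma=1$. Besides the loops, there is an arc $(1,2)$ of height 0 and an arc $(2,1)$ of height 1. The worst ratios of the loops are 5 and 3, and that of the circuit $(1,2,1)$ is 6. Hence $\alpha^*=6$.

At this cycle time, formula (3) gives $t=(0,5)$ for $\xi=(1,0)$, and $t=(0,2)$ for the other two scenarios. The dependence on $\xi$ is unavoidable: scenario $(1,0)$ requires $t_2-t_1\ge5$, while scenario $(0,1)$ requires $t_2-t_1\le3$.

*Remark 1* The proofs use neither connectivity of $G$ nor integrality of the data. The proof of Theorem 1 also uses nothing about the set of scenarios. In particular, one may replace $\xi\in\{0,1\}^{\mathcal T}$ by $\xi\in[0,1]^{\mathcal T}$. For integer $\Gamma$ this leaves (4) unchanged, since the budget is still best spent on the largest deviations of the circuit.

*Remark 2* Both theorems remain true if circuits may repeat nodes and the sums count multiplicities. Indeed, a closed walk splits into circuits, and its amplitude and height are the sums of theirs.

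## 4 A resolution approach for the R-BCSP

Formula (4) may involve exponentially many circuits and scenarios. In [3], a given cycle time is tested in polynomial time by a modified Floyd–Warshall algorithm, and two of the three solution methods call this test repeatedly. The argument of Section 3 allows the test and the outer search to be replaced by one linear program.

Indexing path values by the budget spent is a known device in robust project scheduling. It appears in the dynamic program of Bruni et al. [10], and Bold and Goerigk [11] turn it into a compact formulation. Here one such family of values is used for each task $r$, in order to control the circuits through $r$. I have not seen this cyclic version stated elsewhere.

Let $\mathcal T_r$ be the set of tasks reachable from $r$, including $r$. Introduce a real variable $x^r_{i,\gamma}$ for each $r\in\mathcal T$, $i\in\mathcal T_r$ and $\gamma\in\{0,\dots,\Gamma\}$. Consider the constraints

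$$x^r_{r,\gamma}=0, \tag{5}$$

$$x^r_{i,\gamma}+\bar p_i+\delta\hat p_i-\alpha H_e\ \le\ x^r_{j,\gamma+\delta}. \tag{6}$$

Both are imposed for all $r$ and $\gamma$. In (6), $e=(i,j)$ ranges over the arcs with $i\in\mathcal T_r$, and $\delta$ ranges over $\{0,1\}$ subject to $\gamma+\delta\le\Gamma$. There are at most $n^2(\Gamma+1)$ variables besides $\alpha$, and at most $nm(2\Gamma+1)$ inequalities.

**Proposition 1** *For an integer budget $0\le\Gamma\le n$, a cycle time $\alpha$ is feasible if and only if (5)–(6) has a solution $x$. Hence, if every circuit has positive height, $\alpha^*$ is the minimum of $\alpha$ subject to (5)–(6).*

*Proof* ($\Rightarrow$) Define

$$x^r_{j,\gamma}=\max\{A^\xi_\alpha(P)\ :\ P\text{ is a path from }r\text{ to }j,\ \xi\in\Xi^\gamma\}.$$

The only path from $r$ to $r$ has no arc, so (5) holds.

For (6), take $P$ and $\xi$ attaining $x^r_{i,\gamma}$, and reset $\xi_i$ to $\delta$. This does not change $A^\xi_\alpha(P)$, because no arc of $P$ leaves $i$. The new scenario lies in $\Xi^{\gamma+\delta}\subseteq\Xi^\Gamma$. Cut $Pe=QR$ at its first visit to $j$, as before. Then $Q$ is a path from $r$ to $j$, and $A^\xi_\alpha(R)\le0$ by Theorem 1. The left side of (6) therefore equals

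$$A^\xi_\alpha(Q)+A^\xi_\alpha(R)\le x^r_{j,\gamma+\delta}.$$

($\Leftarrow$) Let $c\in\mathcal C$ and $\xi\in\Xi^\Gamma$, and choose a task $r$ on $c$. Go once around $c$ from $r$, starting with $\gamma=0$. On each arc $(i,j)$, apply (6) with $\delta=\xi_i$, and then increase $\gamma$ by $\xi_i$. The tails of these arcs are distinct, so $\gamma$ never exceeds $\Gamma$. Adding the inequalities and using (5) gives $A^\xi_\alpha(c)\le0$. By Theorem 1, $\alpha$ is feasible.

The last assertion follows from Theorem 2. □

## 5 Conclusions and perspectives

The cycle time formula of [3] rests on two observations. Starting times cancel along a circuit, and a path extended by one arc is a path followed by at most one circuit. The first gives the lower bound. The second shows that the classical schedule (3) attains it in every scenario. Keeping track of the budget in the same argument gives the linear program of Section 4.

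That program has not been tested numerically, and no claim is made that it is faster than the algorithms of [3]. A natural next step is to try it on the robust cyclic job shop problem [12], which becomes an R-BCSP once the order of the tasks on each machine is fixed.
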